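# A Universal Intensity Threshold for the Identification of Random Delay-Doppler Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear time-varying system on $\mathbb R^d$ with infinitely many off-grid delay-Doppler shifts from its response to one probing signal. The shifts form a stationary point process of intensity $\rho$ with trivial tail and absolutely continuous local conditional laws, for example a Poisson process. The weights are i.i.d. with a circularly symmetric density and finite variance. The law of the system is known, and no separation is imposed. We show that, for $\rho<1/(d+1)$, every nonzero Schwartz function identifies the system almost surely. On such systems, the density $1/2$ known for the gaussian in dimension one is thus attained by all Schwartz waveforms. The constant is sharp for recovery with polynomial accuracy: for $\rho>1/(d+1)$, no Schwartz probing signal allows the shifts to be located to within a power of the noise level. We also prove that the Gabor system of any nonzero $L^2$ window over such a point process is almost surely complete if $\rho\ge1$, and almost surely minimal and incomplete if $\rho<1$.

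## I. Introduction

How much of a linear time-varying system can be learned from a single input? If the spreading function occupies a region of the delay-Doppler plane, the answer is governed by the area of that region. This insight is due to Kailath [1] and Bello [2], was made rigorous in [3], and was extended to unknown regions in [4]. Specular multipath channels and radar scenes are instead sums of discrete paths,
$$\mathcal H_\mu x=\sum_{\lambda\in\Lambda}\alpha_\lambda\,\pi(\lambda)x,\qquad \mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda , \tag{1}$$
where $\pi(\lambda)$ is the time-frequency shift by $\lambda\in\mathbb R^{2d}$, and both $\Lambda$ and the weights are unknown. Finitely many paths are treated in [5], [6], using specially designed or random probing signals.

For infinitely many paths and $d=1$, Vlačić, Aubel, and Bölcskei [7] proved that the gaussian stably identifies every class of uniformly separated systems of Beurling class density below $1/2$. They also showed that this bound is necessary for closed shift-invariant classes.

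Their sufficiency result rests on interpolation by entire functions of one variable [8], and it fails in other settings. If $x$ is supported in $[0,1]$, a smooth $2$-periodic function vanishing on $[0,1]$ defines a nonzero system that annihilates $x$. Its support lies in $\{0\}\times\frac12\mathbb Z$, which has density zero. For $d\ge2$ the gaussian itself fails at density zero, as one sees by placing a dense lattice in a single time-frequency plane. In the related frame problem, Belov and Mironov [9] showed that gaussians are the only windows with continuous Zak transform for which density is decisive.

These obstructions come from highly structured supports. Scatterers, however, are commonly modeled by a Poisson process, which is not separated and has infinite upper Beurling density. This paper determines how many randomly placed paths can be identified, and how the answer depends on the waveform.

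### A. Fundamental limits for random systems

A signal has two real degrees of freedom per unit time-frequency volume, and a path has $2d+2$ real parameters. This suggests the critical intensity
$$\rho_*=\frac1{d+1}.$$
We prove that, for the stationary random systems of Definition 1 below, *every* nonzero Schwartz function achieves almost sure identification at all intensities below $\rho_*$.

The finite-dimensional model for this statement is the generic uniqueness of tensor decompositions. There one shows that tangent spaces at generic points are independent, as in the Alexander–Hirschowitz theorem [10], and that their span determines the points [11], [12]. For invariant varieties in irreducible representations, Taveira Blomenhofer and Casarotti [13] obtained the first step from a stationarity lemma going back to Ådlandsvik and Nenashev. Proposition 1 below is a probabilistic counterpart of their lemma.

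The algebraic theory also uses that two decompositions of a generic tensor have the same tangent space. With infinitely many paths and a response of infinite energy, generic smoothness is not available to prove this. We use estimation theory instead. If weak white noise is added to the response, then, along a sequence of noise levels tending to zero, the optimal denoiser removes exactly the part of the noise orthogonal to the tangent space. The response therefore determines the tangent space, and the shifts are read off from it by a test of MUSIC type [14]. This step builds on the I-MMSE relation [15] and on the connection between information dimension and estimation error found by Wu and Verdú [16].

### B. Recovery in the presence of noise

The intensity $\rho_*$ marks an all-or-nothing transition. Consider noise of level $\sigma$ and resolution cells of side $\sigma$. Below $\rho_*$, the shifts of a Poisson system in a unit cube can be confined, with probability tending to one, to $\sigma^{-o(1)}$ of the $\sigma^{-2d}$ cells. Above $\rho_*$, catching any fixed fraction of the shifts requires $\sigma^{-2d+o(1)}$ cells, which is the exponent obtained without any measurement.

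*Notation.* For $z=(\tau,\nu)\in\mathbb R^{2d}$ we set $(\pi(z)f)(t)=e^{2\pi i\nu\cdot(t-\tau/2)}f(t-\tau)$. Other phase conventions can be absorbed into the weights. We have $\pi(z)\pi(z')=e^{\pi i[z,z']}\pi(z+z')$, where $[z,z']=\nu\cdot\tau'-\tau\cdot\nu'$.

We write $\mathcal S$ for the Schwartz space, $(\cdot,\cdot)$ for the inner product of $L^2=L^2(\mathbb R^d)$, and $\langle\cdot,\cdot\rangle$ for its real part. Unless stated otherwise, subspaces, dimensions, and orthogonal projections $P_W$ refer to the *real* Hilbert space structure. Cubes are half-open and axis-parallel, $Q=[0,1)^{2d}$, and $n=2d+2$. A *path* is a pair $\xi=(\alpha,\lambda)\in\mathbb C\times\mathbb R^{2d}=\mathbb R^n$ with $\alpha\neq0$. We identify $\mu$ with its set of paths and write $\mu_B$ for the paths with shift in $B$. Entropy and mutual information, in nats, are denoted by $H$ and $I$.

## II. Contributions

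### A. Random systems and identifiability

**Definition 1 (Admissible system).** Let $\Lambda$ be a simple stationary point process on $\mathbb R^{2d}$ of intensity $\rho\in(0,\infty)$. The random measure $\mu$ in (1) is *admissible* if the following hold.

- **(A1)** The tail $\sigma$-algebra $\bigcap_B\sigma(\Lambda\setminus B)$, with $B$ ranging over cubes, is trivial.
- **(A2)** For every cube $B$, given $\Lambda\setminus B$ and $\#(\Lambda\cap B)$, the points of $\Lambda\cap B$, listed in random order, have a joint Lebesgue density.
- **(A3)** Given $\Lambda$, the weights are i.i.d. according to a fixed rotation-invariant density on $\mathbb C$ with finite second moment.

Let $x\in\mathcal S$. Since $\sum_\lambda(1+|\alpha_\lambda|)(1+|\lambda|)^{-2d-1}$ has finite mean, the response $y=\mathcal H_\mu x$ is almost surely a tempered distribution. The noisy response is
$$y_\sigma=y+\sigma w,$$
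where $w$ is independent white gaussian noise, normalized so that the real pairing $w(f)$ has variance $\|f\|^2$.

**Definition 2 (Almost sure identifiability).** The system $\mu$ is *identifiable by $x$* if there is a measurable map $\mathcal D$ with $\mathcal D(y)=\mu$ almost surely. The map may depend on $x$ and on the law of $\mu$.

### B. A sufficient condition for identifiability

**Theorem 1 (Universal identifiability).** *Let $\mu$ be admissible with intensity $\rho<1/(d+1)$, and let $x\in\mathcal S\setminus\{0\}$. Then $\mu$ is identifiable by $x$.*

*Moreover, for every cube $B$ and $\epsilon>0$ there are estimators based on $y_\sigma$ which, with probability tending to one as $\sigma\to0$, return the correct number of paths in $B$ and all their shifts and weights to within $\epsilon$.*

### C. Sharpness of the threshold

For an integer $M\ge2$, divide $Q$ into $M^{2d}$ cells of side $1/M$. A *detector of size $K$* is a measurable rule that maps $y_{1/M}$ to a set of at most $K$ cells. A point of $\Lambda\cap Q$ is *detected* if it lies in one of these cells, and *missed* otherwise.

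**Theorem 2 (All-or-nothing resolution).** *Let $\mu$ be admissible with intensity $\rho$, let $x\in\mathcal S\setminus\{0\}$, and let $0<\kappa\le2d$.*

1. *If $\rho<1/(d+1)$ and $\Lambda$ is Poisson, there are detectors of size $M^{\kappa}$ for which the expected number of missed points tends to zero as $M\to\infty$.*
2. *If $\rho>1/(d+1)$, then for all detectors of size $M^{2d-\kappa}$ the expected number of detected points tends to zero as $M\to\infty$.*

For $\sigma=1/M$ and $0<\gamma\le1$, a ball of radius $\sigma^\gamma$ meets $O(M^{2d(1-\gamma)})$ cells. Item 2 therefore rules out locating the shifts to within any power of $\sigma$.

We do not decide whether exact recovery without such accuracy is possible for $\rho\ge1/(d+1)$, and we make no claim about computational efficiency. Theorem 1 is an almost sure statement, so it does not contain the uniform bounds of [7]. The examples in Section I show that such bounds cannot hold for all waveforms.

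### D. A density theorem for random Gabor systems

Both theorems rest on a linear result that requires no regularity of the windows. For a path $\xi=(\alpha,\lambda)$ put $g_\xi=\frac{\alpha}{|\alpha|}\pi(\lambda)$. Given a subspace $V\subset L^2$, let $T(\mu)$ be the closed span of the spaces $g_\xi V$, $\xi\in\mu$.

**Theorem 3 (Density theorem).** *Let $\mu$ be admissible with intensity $\rho$, let $V\subset L^2$ have finite dimension $k\ge1$, and put $T=T(\mu)$. Then*
$$\mathbb E P_T=\min\{1,k\rho/2\}\,\mathrm{Id}.$$

1. *If $k\rho\ge2$, then $T=L^2$ almost surely.*
2. *If $k\rho<2$, then for every fixed finite-dimensional $U\subset L^2$ and every cube $B$, almost surely $U\cap T=\{0\}$ and the sum $T(\mu_{B^c})+\sum_{\xi\in\mu_B}g_\xi U$ is direct.*

Taking $U=V=\mathbb Cu$ gives the following.

**Corollary 1.** *Let $\Lambda$ be a simple stationary point process of intensity $\rho\in(0,\infty)$ satisfying (A1) and (A2), and let $u\in L^2\setminus\{0\}$. Then $\{\pi(\lambda)u\}_{\lambda\in\Lambda}$ is almost surely complete if $\rho\ge1$, and almost surely minimal and incomplete if $\rho<1$.*

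The case of the gaussian window and the Ginibre process at $\rho=1$ is a theorem of Ghosh [17].

### E. Examples of admissible systems

Conditions (A1) and (A2) hold for the following processes.

- *Poisson processes.*
- *Matérn cluster processes.* They have a finite range of dependence and are Poisson given the cluster centers.
- *Matérn hard-core processes.* They are finite-range thinnings of a Poisson process. Given the underlying marked points outside $B$, the set $\Lambda\setminus B$ takes finitely many values, so conditioning on it preserves absolute continuity.
- *The Ginibre process* ($d=1$), scaled to any intensity. Here (A1) is proved in [18] and (A2) in [19].

## III. Time-frequency shifts and stationarity

Let $\mathbb G=\{e^{i\theta}\pi(z)\}$ be the reduced Heisenberg group, with Haar measure $dg=d\theta\,dz/(2\pi)$. Averaging Moyal's formula [20, Thm. 3.2.1] over $\theta$ gives
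$$\int_{\mathbb G}\langle f,gu\rangle\langle f,gv\rangle\,dg=\tfrac12\|f\|^2\langle u,v\rangle. \tag{2}$$
A bounded symmetric operator commuting with $\mathbb G$ is complex linear, and hence scalar by irreducibility. We refer to this fact as Schur's lemma.

The group acts on systems by left multiplication of the operators $\alpha\pi(\lambda)$. By stationarity and (A3), the law of an admissible $\mu$ is $\mathbb G$-invariant, and the points $g_\xi$ have intensity $\rho\,dg$. In particular, (2) gives
$$\mathbb E\,y(f)^2=\tfrac{\rho}{2}\,\mathbb E|\alpha|^2\,\|x\|^2\|f\|^2 \tag{3}$$
for the real pairing of $y$ with $f\in\mathcal S$. By continuity, $y(f)$ is defined as a $y$-measurable random variable for each $f\in L^2$.

We will use two lemmas. The first is due to Guan, Okoudjou, and Ren [21, Thm. A]. The proofs of all other lemmas are in the appendix.

**Lemma 1.** *If $u\in L^2\setminus\{0\}$ and $J\subset L^2$ is a finite-dimensional complex subspace, then $\{z:\pi(z)u\in J\}$ is finite.*

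**Lemma 2.** *Let $\mu$ be admissible.*

1. *A random variable that is almost surely a function of $\mu_{B^c}$, for every cube $B$, is almost surely constant.*
2. *Given $\mu_{B^c}$ and $m=\#\mu_B$, the paths of $\mu_B$, listed in random order, have a density on $\mathbb R^{nm}$.*
3. *Split $\mu=\mu'+\mu''$ by independent coin tosses with a fixed bias in $(0,1)$. Then $\mu'$ and $\mu''$ are admissible, and item 2 holds for $\mu'$ also under additional conditioning on $\mu''$.*

## IV. Proof of Theorem 3

Since $T(g\mu)=gT(\mu)$, Schur's lemma gives $\mathbb EP_T=\delta\,\mathrm{Id}$ for some $\delta\in[0,1]$. We first show that the spaces $g_\xi V$ are independent unless they span everything.

**Proposition 1.** *If $\delta<1$, the conclusions of item 2 of Theorem 3 hold.*

*Proof.* Enlarging $U$, we may assume $V\subset U$. Let $G=(G_1,G_2,\dots)$ be i.i.d. elements of $\mathbb G$ with a positive density, independent of $\mu$. For a deterministic system $\eta$, put
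$$N(\eta,G)=U\cap\Big(T(\eta)+\sum_{j\ge1}G_jU\Big),$$
where the sum is algebraic. This subspace is unchanged by finite permutations of the $G_j$. By the Hewitt–Savage zero-one law, it is almost surely equal to a subspace $N(\eta)$ depending only on $\eta$.

*Step 1: $N(\mu)$ is deterministic.* Fix a cube $B$, and let $\widetilde G$ be the sequence $G$ preceded by the elements $g_\xi$, $\xi\in\mu_B$, in random order. As $V\subset U$,
$$N(\mu_{B^c},G)\subset N(\mu,G)\subset N(\mu_{B^c},\widetilde G).$$
By Lemma 2, the law of $\widetilde G$ given $\mu_{B^c}$ is absolutely continuous with respect to that of $G$. Both outer spaces therefore equal $N(\mu_{B^c})$ almost surely. Thus $N(\mu)=N(\mu_{B^c})$ for every $B$, and Lemma 2 shows that $N(\mu)$ is almost surely a fixed subspace $N$.

*Step 2: $N=\{0\}$.* Suppose $0\ne u\in N$. For any $f\in L^2$, the Hewitt–Savage law shows that $f\in T(\eta)+\sum_jG_jU$ almost surely if and only if, for some $r$, the set
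$$\Big\{(g_1,\dots,g_r):f\in T(\eta)+\sum_{j\le r}g_jU\Big\}$$
has positive Haar measure. This condition is preserved when $(f,\eta)$ is replaced by $(gf,g\eta)$. Since $g\mu$ has the law of $\mu$, we obtain $gu\in T+\sum_jG_jU$ almost surely, for each fixed $g\in\mathbb G$.

Let $G'$ be a copy of $G$ independent of $(\mu,G)$. It follows that
$$\epsilon_r:=\mathbb P\Big(G_1'u\notin T+\sum_{j\le r}G_jU\Big)\longrightarrow0\qquad(r\to\infty).$$
The space $W=\operatorname{span}\{G_1'u,\dots,G_K'u\}$ is independent of $T$, and almost surely has dimension $K$ by Lemma 1. Hence
$$(1-\delta)K=\mathbb E\operatorname{tr}(P_WP_{T^\perp}P_W)\le\mathbb E\dim(P_{T^\perp}W)\le r\dim U+K\epsilon_r .$$
Dividing by $K$ and letting first $K$ and then $r$ tend to infinity gives $\delta=1$, a contradiction.

*Step 3: Direct sums.* By Step 2, for every $r\ge0$ and almost every $(g_1,\dots,g_r)$, almost surely $U\cap(T+\sum_{j\le r}g_jU)=\{0\}$. By invariance, the same holds with the first $U$ replaced by $g_{r+1}U$, for any fixed $g_{r+1}$. Induction and Fubini's theorem show that, almost surely, $T+g_1U+\dots+g_mU$ is direct for all $m$ and almost all $(g_1,\dots,g_m)$.

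This remains true with $T$ replaced by its subspace $T(\mu_{B^c})$, and it is then a property of $\mu_{B^c}$ alone. By item 2 of Lemma 2, we may substitute the elements $g_\xi$, $\xi\in\mu_B$, for the $g_j$. ∎

The value of $\delta$ comes from a trace computation of the kind familiar from von Neumann dimension theory.

**Lemma 3.** *Let $v_1,\dots,v_k$ be an orthonormal basis of $V$, and let*
$$Af=\big(\langle f,g_\xi v_j\rangle\big)_{\xi\in\mu,\;j\le k}$$
*be the analysis operator into real $\ell^2$. Take $A$ either on its maximal domain or, if $V\subset\mathcal S$, as the closure of its restriction to $\mathcal S$. For every unit vector $f\in\mathcal S$,*
$$\mathbb E\|P_{(\ker A)^\perp}f\|^2\le k\rho/2,$$
*with equality if and only if $A$ almost surely has dense range.*

*Proof of Theorem 3.* On the maximal domain, $\ker A=T^\perp$, so Lemma 3 gives $\delta\le k\rho/2$. If $\delta<1$, Proposition 1 with $U=V$ shows that the vectors $g_\xi v_j$ almost surely have a biorthogonal system. The range of $A$ then contains all finitely supported sequences, and so $\delta=k\rho/2$. Thus $\delta=\min\{1,k\rho/2\}$. Item 1 follows because $\mathbb EP_{T^\perp}=0$, and item 2 is Proposition 1. ∎

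## V. Proof of Theorem 1

Fix $x\in\mathcal S\setminus\{0\}$, and let $a(\xi)=\alpha\pi(\lambda)x$ be the response of a single path. For $v\in\mathbb R^{2d}$, let $D_v$ be the generator of the unitary group $t\mapsto\pi(tv)$. On $\mathcal S$,
$$\frac{d}{dt}\Big|_{t=0}\pi(z+tv)=\pi(z)\big(D_v-\pi i[z,v]\big). \tag{4}$$
From now on we take
$$V=\mathbb Cx+\{D_vx:v\in\mathbb R^{2d}\}.$$
By Lemma 1, $x$ is not an eigenvector of any $D_v$ with $v\neq0$, so $\dim V=n$. By (4), the differential of $a$ at $\xi$ has range $g_\xi V$. We call $T=T(\mu)$ the *tangent space*. Theorem 3 gives $\mathbb EP_T=\delta\,\mathrm{Id}$ with $\delta=\min\{1,n\rho/2\}$, so that $\delta<1$ exactly when $\rho<\rho_*$.

### A. The tangent space determines the support

We need one lemma about a single path and one about perturbations of several paths.

**Lemma 4.** *If $\pi(z)x\in g_\xi V$ for a path $\xi=(\alpha,\lambda)$, then $z=\lambda$.*

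**Lemma 5.** *Let $J\subset\mathcal S$ be a finite-dimensional complex subspace. Then $J\setminus\{0\}$ is a finite union of smooth submanifolds $S$ with the following property: for $u\in S$, $v\ne0$, and $\theta\in\mathbb R$, the vector $(D_v+i\theta)u$ is not tangent to $S$ at $u$.*

**Proposition 2.** *If $\rho<\rho_*$, then almost surely $\Lambda=\{z\in\mathbb R^{2d}:\pi(z)x\in T\}$.*

*Proof.* The inclusion $\subset$ is clear. Put $J=V+iV$, and let $J'$ be the finite-dimensional complex space spanned by $J$ and all $D_vJ$. Fix a cube $B$, condition on $\mu_{B^c}$, and let $P$ be the projection onto $T(\mu_{B^c})^\perp$. For $m\ge2$ define
$$\Psi(\lambda_1,\dots,\lambda_m;u_1,\dots,u_m)=\sum_{j=1}^mP\pi(\lambda_j)u_j .$$
Let $\mathcal O_m\subset\mathbb R^{2dm}$ be the open set of $(\lambda_j)$ for which $\Psi$ is injective as a linear map on $(J')^m$. By Theorem 3, almost surely all $m$-tuples of distinct points of $\Lambda\cap B$ lie in $\mathcal O_m$.

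Let $S_1,\dots,S_m$ be manifolds from Lemma 5. The differential of $\Psi$ on $\mathcal O_m\times S_1\times\dots\times S_m$ maps $(v_j,\dot u_j)_j$ to
$$\sum_jP\pi(\lambda_j)\Big((D_{v_j}-\pi i[\lambda_j,v_j])u_j+\dot u_j\Big).$$
If this vanishes, each bracket vanishes by the definition of $\mathcal O_m$. Lemma 5 then gives $v_j=0$, and hence $\dot u_j=0$. So $\Psi$ is an immersion, and its domain is covered by countably many open sets on which it has a Lipschitz inverse.

The set $\{P\pi(z)x:z\in\mathbb R^{2d}\}$ has Hausdorff dimension at most $2d$. The same is therefore true of the set of $(\lambda_j)\in\mathcal O_m$ for which
$$P\pi(z)x=\sum_{j=1}^mP\pi(\lambda_j)u_j\quad\text{for some }z\in\mathbb R^{2d}\text{ and }u_1,\dots,u_m\in J\setminus\{0\}. \tag{5}$$
As $2d<2dm$, this set is Lebesgue null. By Lemma 2, almost surely no tuple of two or more points of $\Lambda\cap B$ satisfies (5).

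Now let $B$ run through an increasing sequence of cubes exhausting $\mathbb R^{2d}$. The space $T_\infty=\bigcap_BT(\mu_{B^c})$ is deterministic by Lemma 2. By Theorem 3, a fixed nonzero vector almost surely lies outside $T$, so $T_\infty=\{0\}$.

Suppose that $\pi(z)x\in T$. By Theorem 3, there is a unique decomposition
$$\pi(z)x=t_B+\sum_{\xi\in\mu_B}t_\xi,\qquad t_B\in T(\mu_{B^c}),\quad t_\xi\in g_\xi V.$$
By uniqueness, $t_\xi$ does not depend on $B$. Since (5) is excluded, at most one $t_\xi$ is nonzero. Thus $t_B$ is eventually constant, so it lies in $T_\infty$ and vanishes. Consequently $\pi(z)x=t_\xi$ for a single path, and Lemma 4 gives $z\in\Lambda$. ∎

### B. The response determines the tangent space

Weak noise along the tangent space cannot be told apart from a perturbation of the paths. The next lemma makes this precise, at any intensity. For a random $t\in L^2$ independent of $w$, the variable $w(t)$ is defined by conditioning on $t$.

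**Lemma 6.** *Let $\mu$ be admissible. Let $\mathcal F$ be a $\sigma$-algebra such that $(\mu,\mathcal F)$ is independent of $w$ and item 2 of Lemma 2 holds under additional conditioning on $\mathcal F$. Then, for every $f\in L^2$,*
$$\mathbb E\big[w(P_Tf)\,\big|\,y_\sigma,\mathcal F\big]\to0\quad\text{in mean square as }\sigma\to0.$$

For a unit vector $f$, define
$$r_\sigma(f)=\mathbb E[w(f)\mid y_\sigma],\qquad \mathsf e(\sigma)=\mathbb E\big(w(f)-r_\sigma(f)\big)^2.$$
By invariance and Schur's lemma, $\mathsf e(\sigma)$ does not depend on $f$. We have $\mathbb E\,r_\sigma(f)^2=\mathbb E[r_\sigma(f)w(f)]=1-\mathsf e(\sigma)$, while $\mathbb E[r_\sigma(f)w(P_Tf)]\to0$ by Lemma 6. Since $\mathbb E\,w(P_{T^\perp}f)^2=1-\delta$, expanding the square yields
$$\mathbb E\big(r_\sigma(f)-w(P_{T^\perp}f)\big)^2=\mathsf e(\sigma)-\delta+o(1)\qquad(\sigma\to0). \tag{6}$$
In particular, $\liminf_{\sigma\to0}\mathsf e(\sigma)\ge\delta$.

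The reverse inequality comes from counting parameters. Let $\sigma=1/M$ and $\ell=\log M$. With $\chi$ the indicator of $[0,1)^d$, the vectors $\pi(p)\chi$ and $i\pi(p)\chi$, $p\in\mathbb Z^{2d}$, form an orthonormal basis. Let $Y$ and $Y_\sigma$ consist of the $2R^{2d}$ coordinates of $y$ and $y_\sigma$ with $p\in\Gamma_R=\{0,\dots,R-1\}^{2d}$.

For $\xi\in\mathbb R^n$, let $[\xi]$ be the center of the cell of the grid $\sigma\mathbb Z^n$ containing $\xi$. Let $Z_p$ be the multiset of the $[\xi]$ with $\xi\in\pi(p)^{-1}\mu_{p+Q}$, and put $Z=(Z_p)_{p\in\Gamma_R}$.

**Lemma 7.** *For all $R$,*
$$I(Y;Y_\sigma)\ge2R^{2d}\int_\sigma^1\mathsf e(s)\,\frac{ds}{s}. \tag{7}$$
*There is a constant $C$, independent of $M$, such that for $R\ge R_0(M)$,*
$$I(Y;Y_\sigma)+H(Z\mid Y_\sigma)\le R^{2d}\,(n\rho\,\ell+C). \tag{8}$$

**Proposition 3.** *If $\rho<\rho_*$, then $P_T$ is almost surely a measurable function of $y$.*

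*Proof.* Here $n\rho=2\delta$, so Lemma 7 gives $\int_{1/M}^1\mathsf e(s)\,ds/s\le\delta\log M+C$ for all $M$. Hence $\liminf_{\sigma\to0}\mathsf e(\sigma)\le\delta$. By (6), $r_\sigma(f)\to w(P_{T^\perp}f)$ in mean square along a sequence $\sigma\to0$.

Each $r_\sigma(f)$ is a function of $(y,w)$, so $w(P_{T^\perp}f)=\Phi(y,w)$ almost surely for some measurable $\Phi$. For $f'\in L^2$, integrating over $w$ alone gives
$$\langle P_{T^\perp}f,f'\rangle=\mathbb E_w\big[w(P_{T^\perp}f)\,w(f')\big]=\mathbb E_w\big[\Phi(y,w)\,w(f')\big].$$
The right side depends only on $y$. It remains to let $f$ and $f'$ run through an orthonormal basis. ∎

*Proof of Theorem 1.* By Proposition 2, $\Lambda$ is the zero set of the continuous function $z\mapsto\|P_{T^\perp}\pi(z)x\|$. By Proposition 3, it is therefore a measurable function of $y$.

To recover the weights, apply Lemma 3 to the two-dimensional space $\mathbb Cx$, with $A$ the closure of the restriction to $\mathcal S$. The space $(\ker A)^\perp$ contains the closed complex span of the $\pi(\lambda)x$. As $\rho<1$, Theorem 3 shows that equality holds in Lemma 3. Hence the sequences $((\pi(\lambda)x,f))_{\lambda\in\Lambda}$, with $f$ in a fixed countable dense subset of $\mathcal S$, are almost surely dense in $\ell^2(\Lambda)$. Enumerate $\Lambda$ measurably, and let $\lambda_0$ be any of its points. By (A3),
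$$\mathbb E\big[\,|(y,f)-\alpha_{\lambda_0}|^2\,\big|\,\Lambda\big]=\mathbb E|\alpha|^2\sum_{\lambda\in\Lambda}\big|(\pi(\lambda)x,f)-\mathbf 1_{\{\lambda=\lambda_0\}}\big|^2 .$$
The infimum over $f$ is zero, so $\alpha_{\lambda_0}$ has zero conditional variance given $(\Lambda,y)$. Thus $\mu$ is a measurable function of $y$.

For the last assertion, let $X$ be $\mu_B$ rounded to a sufficiently fine grid. It takes countably many values. Each indicator $\mathbf 1_{\{X=c\}}$ is a function of $y$, and hence a mean square limit of bounded continuous functions of finitely many coordinates of $y$. Evaluating these functions at $y_\sigma$ shows that $\mathbb P(X=c\mid y_\sigma)\to\mathbf 1_{\{X=c\}}$ in mean square. The maximum a posteriori estimate of $X$ is therefore correct with probability tending to one. ∎

## VI. Proof of Theorem 2

We keep the notation of Section V. Both parts compare two nearby intensities, in the spirit of the area theorem of coding theory (see, e.g., [22]). All terms $o(\ell)$ refer to $M\to\infty$ and are independent of $R$.

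*Proof of item 1.* Let $\mu^+=\mu+\mu''$, where $\mu''$ is an independent Poisson system with the same weight law and intensity $\epsilon\in(0,\rho_*-\rho)$. Superscripts indicate the system to which a quantity refers. Applying (6), (7), and (8) to $\mu^+$ gives $H(Z^+\mid Y^+_\sigma)\le R^{2d}o(\ell)$ for large $R$. Given $Z^+$, one bit per path determines $Z''$. Hence also
$$H(Z''\mid Y^+_\sigma)\le R^{2d}\,o(\ell).$$

Expand the left side by the chain rule over $p\in\Gamma_R$. In the term for $p$, condition additionally on all of $y^+_\sigma$ and on all paths of $\mu''$ outside $p+Q$. These paths can be subtracted from $y^+_\sigma$, and they are independent of $(\mu,w,\mu''_{p+Q})$. By invariance, each term is thus at least $H(Z_0''\mid y_\sigma+\mathcal H_{\mu''_Q}x)$, and so this entropy is $o(\ell)$.

The event $\#\mu_Q''=1$ has the fixed probability $\epsilon e^{-\epsilon}$. Conditioning on $\#\mu''_Q$ therefore gives
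$$H\big([\xi]\,\big|\,y_\sigma+a(\xi)\big)=o(\ell), \tag{9}$$
where $\xi=(\alpha,\lambda)$ is an independent path with $\lambda$ uniform in $Q$.

For an observed value $b$ of $y_\sigma+a(\xi)$, let $L(b)$ be the set of cells that contain $\lambda$ with posterior probability at least $M^{-\kappa}$. There are at most $M^\kappa$ such cells. By (9) and Markov's inequality, $\lambda$ lies outside these cells with probability at most $o(\ell)/(\kappa\ell)$.

Use $L(y_\sigma)$ as the detector. By the Mecke equation [23, Thm. 4.1], the expected number of missed points is $\rho$ times this probability, and so tends to zero. ∎

*Proof of item 2.* Put $\epsilon=\rho-\rho_*$. Split $\mu=\mu'+\mu''$ by assigning each path independently to $\mu''$ with probability $\epsilon/\rho$.

*Step 1: The response carries little information about $\mu''$.* The system $\mu'$ is admissible with intensity $\rho_*$, so its tangent space is $L^2$ by Theorem 3. Lemma 6, applied to $\mu'$ with $\mathcal F=\sigma(\mu'')$, gives $\mathbb E[w(f)\mid y_\sigma,\mu'']\to0$. The analogue of $\mathsf e(\sigma)$ with additional conditioning on $\mu''$ is again independent of $f$, and it tends to $1$. The proof of (7), applied conditionally, yields
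$$I(Y;Y_\sigma\mid\mu'')\ge2R^{2d}(\ell-o(\ell)).$$
On the other hand, (3) and the capacity bound for the gaussian channel give $I(Y;Y_\sigma)\le2R^{2d}(\ell+C)$. Subtracting, we obtain
$$I(\mu'';Y_\sigma)\le R^{2d}\,o(\ell). \tag{10}$$

*Step 2: The shifts of $\mu''$ retain almost all their entropy.* Let $X_p$ be the multiset of cells of side $\sigma$ occupied by $\Lambda''\cap(p+Q)$. Given $\Lambda''\setminus Q$ and $m=\#(\Lambda''\cap Q)$, the points in $Q$ have a density. By the Lebesgue differentiation theorem, the conditional probability of the observed value of $X_0$ is almost surely $O(M^{-2dm})$, with a random constant. Since $\mathbb Em=\epsilon$, Fatou's lemma gives
$$H(X_0\mid\Lambda''\setminus Q)\ge2d\epsilon\ell-o(\ell).$$
The chain rule and (10) now imply
$$\sum_{p\in\Gamma_R}H(X_p\mid Y_\sigma)\ge H\big((X_p)_{p\in\Gamma_R}\big)-I(\mu'';Y_\sigma)\ge R^{2d}\big(2d\epsilon\ell-o(\ell)\big).$$

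Fix $M$. All terms on the left are at most $H(X_0)<\infty$. Integer shifts permute our basis up to signs. So for all but $o(R^{2d})$ indices $p$, the term is at most the entropy of $X_0$ given the coordinates of $y_\sigma$ in a fixed box $[-r,r]^{2d}$. Letting $R\to\infty$ and then $r\to\infty$ gives
$$H(X_0\mid y_\sigma)\ge2d\epsilon\ell-o(\ell). \tag{11}$$

*Step 3: Detection would reduce this entropy.* Take a detector of size $M^{2d-\kappa}$, and let $m_1$ be the number of detected points of $\Lambda''\cap Q$. Given $y_\sigma$, $m$, and $m_1$, the multiset $X_0$ has at most $M^{2dm-\kappa m_1}$ possible values. The entropy of $(m,m_1)$ is bounded, since both variables have mean at most $\epsilon$. Thus
$$H(X_0\mid y_\sigma)\le C+2d\epsilon\ell-\kappa\ell\,\mathbb Em_1 ,$$
and (11) forces $\mathbb Em_1\to0$. The coin tosses are independent of $(\mu,w)$, so the expected number of detected points of $\Lambda$ is $(\rho/\epsilon)\,\mathbb Em_1$. ∎

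## Appendix: Proofs of auxiliary results

*Proof of Lemma 2.* Mark each point of $\Lambda$ with its weight and its coin toss, and let $E$ be a tail event of the marked process. Given $\Lambda$, it is a tail event of the i.i.d. marks, so $\mathbb P(E\mid\Lambda)\in\{0,1\}$. This conditional probability is a function of $\Lambda\setminus B$ for every $B$, and hence constant by (A1). Null sets are handled by reverse martingale convergence. This proves item 1, as well as (A1) for $\mu'$ and $\mu''$.

Given the marked points outside $B$ and the number of points of each type in $B$, the paths in $B$ have a joint density by (A2) and (A3). Absolute continuity is preserved both under conditioning on some of the coordinates and under averaging over conditioning variables. This proves items 2 and 3. ∎

*Proof of Lemma 3.* By (2), $\mathbb E\sum_{\xi,j}\langle f,g_\xi v_j\rangle^2=k\rho\|f\|^2/2$ for every $f\in L^2$. The maximal operator, which is closed, is therefore almost surely densely defined. If $V\subset\mathcal S$, it almost surely maps $\mathcal S$ continuously into $\ell^2$. Thus both versions of $A$ are closed and densely defined, and the given $f$ almost surely lies in the domain. If $b_{\xi,j}$ denotes the standard basis of $\ell^2$, then $A^*b_{\xi,j}=g_\xi v_j$.

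For $s>0$ put $K_s=(A^*A+s)^{-1}$. This operator is bounded by $1/s$ and satisfies $K_s(g\mu)=gK_s(\mu)g^{-1}$. Moreover,
$$\langle f,A^*AK_sf\rangle=\langle Af,AK_sf\rangle=\sum_{\xi,j}\langle f,g_\xi v_j\rangle\langle f,K_sg_\xi v_j\rangle .$$
By invariance and uniqueness of Haar measure, the Palm distribution $\mathbb P^0$ of $\mu$ satisfies
$$\mathbb E\sum_{\xi\in\mu}F(g_\xi,g_\xi^{-1}\mu)=\rho\int_{\mathbb G}\mathbb E^0F(g,\mu)\,dg. \tag{12}$$
Under $\mathbb P^0$ there is a path $o$ with $g_o=\mathrm{Id}$. Using (12), then (2), and then the polar decomposition of $A$, we obtain
$$\mathbb E\langle f,A^*AK_sf\rangle=\frac\rho2\sum_j\mathbb E^0\langle v_j,K_sv_j\rangle=\frac\rho2\sum_j\mathbb E^0\big\langle b_{o,j},AA^*(AA^*+s)^{-1}b_{o,j}\big\rangle .$$
The integrals converge absolutely by the Cauchy–Schwarz inequality and (2). Letting $s\downarrow0$ gives
$$\mathbb E\|P_{(\ker A)^\perp}f\|^2=\frac\rho2\sum_{j=1}^k\mathbb E^0\big\|P_{\overline{\operatorname{ran}A}}\,b_{o,j}\big\|^2\le\frac{k\rho}2 .$$
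By (12), equality holds exactly when, almost surely, all $b_{\xi,j}$ lie in $\overline{\operatorname{ran}A}$. ∎

*Proof of Lemma 4.* With $\zeta=z-\lambda$, we have $\pi(\zeta)x=(b+cD_v)x$ for some $b,c\in\mathbb C$ with $c\neq0$ and some $v\in\mathbb R^{2d}$. If $v=0$, then $\pi(j\zeta)x\in\mathbb Cx$ for all $j\in\mathbb N$, and Lemma 1 gives $\zeta=0$.

Suppose $v\ne0$. The spectral measure of $x$ for the self-adjoint operator $-iD_v$ has characteristic function $t\mapsto(\pi(tv)x,x)$. It therefore has a Schwartz density $q\not\equiv0$. By the commutation relation, the spectral density of $\pi(\zeta)x$ is $q(\cdot-s_0)$, where $s_0=2\pi[v,\zeta]$. Thus
$$q(s-s_0)=|b+ics|^2q(s),\qquad s\in\mathbb R .$$
If $s_0=0$, then $|b+ics|=1$ on an interval, which is impossible. If $s_0\ne0$, choose $s$ with $q(s)>0$ and $b+ic(s-js_0)\ne0$ for all $j\ge0$. Iteration gives $q(s-js_0)\to\infty$, contradicting the boundedness of $q$. ∎

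*Proof of Lemma 5.* We prove the assertion for every semialgebraic subset of $J\setminus\{0\}$, by induction on its dimension. We use the following standard facts [24]: a semialgebraic set is a finite union of smooth semialgebraic manifolds; taking its closure does not increase its dimension; and a semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth off a set of lower dimension.

Let $S\subset J\setminus\{0\}$ be a smooth semialgebraic manifold. Let $E$ be the set of $u\in S$ at which $(D_v+i\theta)u$ is tangent to $S$ for some $v\ne0$ and $\theta\in\mathbb R$. All these vectors lie in one finite-dimensional space, so $E$ is semialgebraic by the Tarski–Seidenberg theorem.

Suppose $\dim E=\dim S$. On a nonempty open subset of $S$ we can then choose $v(u)\neq0$ and $\theta(u)$ smoothly, and obtain a tangent vector field. Let $u(t)$ be an integral curve, and put $z(t)=\int_0^tv(u(s))\,ds$. By (4),
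$$\frac d{dt}\,\pi(-z(t))u(t)=i\big(\theta-\pi[z,v]\big)\,\pi(-z(t))u(t).$$
Hence $\pi(z(t))u(0)\in\mathbb Cu(t)\subset J$ for all small $t$. As $\dot z(0)\ne0$, this contradicts Lemma 1.

So $E$ is empty or has smaller dimension than $S$. The manifold $S\setminus\overline E$ has the required property, and the induction hypothesis applies to $S\cap\overline E$. ∎

*Proof of Lemma 6.* As $B$ increases to $\mathbb R^{2d}$, the vectors $t=P_{T(\mu_B)}f$ converge to $P_Tf$ in mean square. It therefore suffices to treat $w(t)$ for a fixed cube $B$. Since $w(t)$ has a finite fourth moment, convergence of the conditional expectations in $L^1$ is enough.

Additional conditioning can only increase the $L^1$ norm. By dominated convergence, we may thus fix $\mathcal F$, $\mu_{B^c}$, and $m=\#\mu_B$. The paths in $B$ then form a vector $\boldsymbol\xi\in\mathbb R^{nm}$ with a density $q$. The observation is equivalent to $F(\boldsymbol\xi)+\sigma w$, where $F(\boldsymbol\xi)=\sum_ja(\xi_j)$ is a smooth $L^2$-valued map. Furthermore, $t=\sum_{j\le nm}c_j(\boldsymbol\xi)\,\partial_jF(\boldsymbol\xi)$ with measurable coefficients $c_j$.

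Set $t$ to zero where $|\boldsymbol\xi|$ or some $|c_j|$ is large. This changes $w(t)$ arbitrarily little in $L^1$, so we may assume that the $c_j$ are bounded and compactly supported. The $L^1$ norm in question is
$$\sup_{|\Phi|\le1}\ \sum_j\int q\,c_j\;\mathbb E_w\big[\Phi(F+\sigma w)\,w(\partial_jF)\big]\,d\boldsymbol\xi . \tag{13}$$
Approximate $qc_j$ in $L^1$ by smooth functions $\psi_j$ supported in a fixed compact set. This changes (13) arbitrarily little, uniformly in $\sigma$.

Put $\phi=\mathbb E_w\Phi(F+\sigma w)$, so that $|\phi|\le1$. By the Cameron–Martin formula, the expectation in (13) equals $\sigma\,\partial_j\phi$. After the approximation, integration by parts bounds (13) by $\sigma\sum_j\|\partial_j\psi_j\|_{L^1}$, which tends to zero. ∎

*Proof of Lemma 7.* For a random vector of finite variance, the I-MMSE relation [15] reads
$$I(Y;Y_\sigma)=\int_\sigma^\infty\mathbb E\big|Y-\mathbb E[Y\mid Y_s]\big|^2\,\frac{ds}{s^3}.$$
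Observing all of $y_s$ can only decrease the estimation error, and gives error $s^2\mathsf e(s)$ in each of the $2R^{2d}$ coordinates. This proves (7).

To prove (8), we first bound $H(Z_0)$. The number of paths in $Q$ has finite mean, and hence finite entropy. A rounded shift takes $M^{2d}$ values. A rounded weight has entropy at most $2\ell+C$, by the second moment assumption. Thus $H(Z_0)\le n\rho\ell+C$, and so
$$H(Z)\le R^{2d}(n\rho\ell+C).$$

Let $\widehat Y$ be the coordinate vector of
$$\sum_{p\in\Gamma_R}\pi(p)\sum_{\zeta\in Z_p}a(\zeta),$$
which is a function of $Z$. For a path with shift in $Q$, we have $\|a(\xi)-a([\xi])\|\le C\sigma(1+|\alpha|)$. Given $\Lambda$, the contributions of the individual paths to $Y-\widehat Y$ are independent. They are also centered, being almost everywhere odd in the weight. Consequently,
$$\mathbb E|Y-\widehat Y|^2\le C\sigma^2R^{2d}+\rho\,\mathbb E|\alpha|^2\sum_{p\in\Gamma_R}\int_{z\notin[0,R)^{2d}}|(\pi(z-p)x,\chi)|^2\,dz .$$
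Since $z\mapsto(\pi(z)x,\chi)$ is square integrable, the last term is $o(R^{2d})$. For $R\ge R_0(M)$, the gaussian channel bound therefore gives
$$I(Y;Y_\sigma\mid Z)\le\frac{\mathbb E|Y-\widehat Y|^2}{2\sigma^2}\le CR^{2d}.$$
Inequality (8) now follows from the identity $I(Y;Y_\sigma)+H(Z\mid Y_\sigma)=H(Z)+I(Y;Y_\sigma\mid Z)$. ∎
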